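# Comparing Absolute and Relative Positional Encodings via Equitable Colorings

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph transformer sees its input graph through a positional encoding, which is either *absolute* (an APE, attached to nodes) or *relative* (an RPE, attached to pairs of nodes). Black, Wan, Mishne, Nayyeri and Wang showed that each kind can be converted into the other without losing the power to distinguish unfeatured graphs. Their proof passes through two Weisfeiler-Lehman tests and three earlier theorems relating such tests to neural networks. We give a short, self-contained proof that uses none of these. Its main step is extremal: on two indistinguishable graphs, a transformer with as many distinct outputs as possible already computes an equitable coloring. The proof also gives more. An APE $\phi$ can be converted by the explicit formula $\phi(u)+\phi(v)$, and the reverse conversion loses no power for any RPE. Finally, we show that one clause of the published theorem is false without a symmetry hypothesis, which its proof uses but its statement omits, and we give a version valid for all RPEs.

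## 1. Introduction

Graph transformers (GTs) update each node of a graph by attending to all of its nodes (Dwivedi & Bresson, 2020; Ying et al., 2021). Attention by itself ignores the edges, so the graph must be supplied through a positional encoding. Two kinds are in common use.

**Absolute positional encodings (APEs)** attach a vector to every node, such as its degree. These vectors become part of the transformer's input.

**Relative positional encodings (RPEs)** attach a vector to every ordered pair of nodes, such as their distance. These vectors modify the attention weights.

The main result of Black et al. (2024, Theorems 3.8 and 3.10) is that the two kinds are interchangeable on graphs without node features. A DeepSet turns an APE into an RPE, and a second-order equivariant graph network (2-EGN) turns an RPE into an APE.

Their proof is indirect. It introduces a Weisfeiler-Lehman (WL) test on nodes and another on pairs, and proves that the two agree. The first test is tied to transformers by adapting a construction of Zhang et al. (2023). The second is tied to 2-EGNs by adapting theorems of Maron et al. (2019b) and Chen et al. (2020).

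Individual links of this chain have other proofs. Geerts & Reutter (2022) bound equivariant networks using a tensor language. Stoll et al. (2025) simulate the node test with a more restricted form of attention, using the Lindemann–Weierstrass theorem. Zhang et al. (2024) prove a related equivalence for eigenspace projections. We know of no earlier proof of the whole result that avoids simulating a WL test.

**Our contributions.** We compare the architectures directly, using two elementary lemmas.

(1) Graphs that no RPE-GT distinguishes have a common equitable coloring (Lemma 3.3). The proof appends one attention head to an extremal transformer. It needs no rounds of refinement, no injective encoding of multisets, and no increase in width.

(2) On a finite set of graphs, 2-EGNs compute exactly what can be built from entrywise maps, transposes and row sums (Lemma 3.5). Attention is built from these operations, and equitable colorings respect them.

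(3) Both conversions then follow in a few lines (Theorems 3.6 and 3.7). For the first, every injective map, including the identity, can serve in the DeepSet. For the second, the construction of the 2-EGN needs no hypothesis on the RPE.

(4) The first clause of Theorem 3.10 of Black et al. is printed for all diagonally-aware RPEs, and in that generality it is false (Example 1). Their proof invokes their Theorem 3.5, which assumes pseudo-symmetry. We prove the clause under that same assumption, and Corollary 3.8 gives the correct statement without it.

## 2. Positional Encodings and Graph Transformers

We recall the setting of Black et al. (2024). Graphs are finite and nonempty, and may be directed. A ***featured graph*** $(G,X_G)$ has a row vector $X_G(u)\in\mathbb R^d$ at each $u\in V_G$. An unfeatured graph is given the constant feature $1$. Multisets are written $\{\!\{\cdot\}\!\}$.

### 2.1. Positional Encodings

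**Definition 2.1.** An ***APE*** $\phi$ is a family of maps $\phi_G:V_G\to\mathbb R^l$, one for each graph $G$. An ***RPE*** $\psi$ is a family of maps $\psi_G:V_G\times V_G\to\mathbb R^k$. Both must be preserved by graph isomorphisms.

We write $I$ for the identity matrix viewed as an RPE, and $\psi^T(u,v)=\psi(v,u)$. When comparing two graphs we take their vertex sets to be disjoint, so subscripts can be dropped.

### 2.2. Graph Transformers

**Definition 2.2.** A ***$\psi$-RPE-GT*** is a composition of layers $X\mapsto X'$ of the form

$$
\begin{gathered}
A^h=f_1^h(\psi_G)\odot\operatorname{softmax}\Big(XW_Q^h(XW_K^h)^T/\sqrt{d_h}+f_2^h(\psi_G)\Big),\\
Y=X+\Big(\sum_h A^hXW_V^h\Big)W_O,\qquad X'=Y+\sigma(YW_1)W_2+b.
\end{gathered}
$$

Here $h$ ranges over the heads, $d_h$ is the head dimension, and softmax acts on rows. The functions $f_1^h,f_2^h:\mathbb R^k\to\mathbb R$ and the activation $\sigma$ act entrywise, and $b$ is added to every row. Each layer has its own weights and its own $f_1^h,f_2^h$.

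A ***$\phi$-APE-GT*** uses layers with $f_1^h=1$ and $f_2^h=0$. Its input is either the concatenation $[X_G\,|\,\phi_G]$ or the sum $X_G+\phi_G$.

**Note:** Black et al. display their layer without the usual bias $b$. We use $b$ only to move feature vectors away from zero. Appendix A.6 shows that, for GELU or ReLU, our results also hold without it unless all features are zero. In that one case the bias-free theorems are false.

The formulas do not refer to the order of the vertices, which gives the following.

**Fact 1 (Equivariance).** *If a bijection $V_G\to V_H$ preserves the input of a GT, and also preserves $\psi$ in the case of a $\psi$-RPE-GT, then it preserves the output.*

### 2.3. Properties of RPEs

**Definition 2.3.** An RPE $\psi$ is ***diagonally-aware*** if $\psi_G(v,v)=\psi_H(x,y)$ forces $x=y$, for all graphs $G$ and $H$. It is ***pseudo-symmetric*** if there is an involution $\iota$ of $\mathbb R^k$ with $\psi_G(v,u)=\iota(\psi_G(u,v))$ for all $G,u,v$.

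Graph distances have both properties.

### 2.4. Equivariant Graph Networks

A tensor of order $p$ on a graph is a vector-valued map on $V^p$. An ***equivariant linear layer*** (Maron et al., 2019a) from order $p$ to order $q$ has the form

$$
(LM)(\mathbf i)=\beta(\mathbf i)+\sum_{\mathbf j\in V^p}M(\mathbf j)\,W(\mathbf i,\mathbf j),\qquad \mathbf i\in V^q, \tag{1}
$$

where the vector $\beta(\mathbf i)$ and the matrix $W(\mathbf i,\mathbf j)$ depend only on which of their arguments are equal vertices.

**Definition 2.4.** A ***2-EGN*** is a map $g=h\circ m\circ L^{(T)}\circ\sigma\circ\cdots\circ\sigma\circ L^{(1)}$, where $h$ and the $L^{(t)}$ are equivariant linear layers between orders at most $2$, and $m$ is an entrywise multilayer perceptron. We take the input to have order $2$ and the output to have order $1$. For an RPE $\psi$, this defines the APE $\phi^g_G=g(\psi_G)$.

When we construct a 2-EGN, its activation is ReLU or GELU. Appendix A.2 notes that any continuous non-polynomial activation also works.

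## 3. Comparison of APE-GT and RPE-GT

In this section, we state the lemmas and then the two conversion theorems. Table 1 shows what replaces each part of the original argument. The proofs are in Appendix A.

| Claim | Ingredients in Black et al. (2024) | Ingredients here |
|---|---|---|
| APE to RPE preserves power | Injective multiset sums; both WL tests; Zhang et al. (2023) | Lemma 3.3 and one row sum |
| RPE to APE gains no power | Both WL tests; Zhang et al. (2023); Chen et al. (2020) | Lemmas 3.3 and 3.5(1) |
| RPE to APE need not lose power | Both WL tests; a WL bound on GTs; Maron et al. (2019b) | Lemma 3.5(2) |

*Table 1. The two proofs side by side.*

### 3.1. Distinguishing Power: Colorings and Row Sums

Two featured graphs are ***indistinguishable by a GT*** if its two outputs have equal multisets of rows. They are ***indistinguishable by an APE $\phi$*** if some bijection $V_G\to V_H$ preserves both $X$ and $\phi$.

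**APE vs. APE-GT.** The first observation appears in Müller et al. (2023) and Black et al. (2024).

**Lemma 3.1.** *Two featured graphs are indistinguishable by all $\phi$-APE-GTs exactly when they are indistinguishable by $\phi$.*

One direction is Fact 1. For the other, note that the transformer with zero weights returns $[X\,|\,\phi]$.

**RPE-GT vs. equitable colorings.** For RPEs, the role of the bijection is played by a coloring.

**Definition 3.2.** A ***$\psi$-equitable coloring*** of $(G,X_G)$ and $(H,X_H)$ is a map $c$ on $V_G\sqcup V_H$ such that:

- (C1) each color occurs equally often in $G$ and in $H$;
- (C2) $c(u)$ determines $X(u)$;
- (C3) $c(u)$ determines $\{\!\{(\psi(u,v),c(v)):v\in V(u)\}\!\}$, where $V(u)$ is the vertex set of the graph containing $u$.

Here "determines" means that vertices of equal color give equal values, whether or not they lie in the same graph.

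**Lemma 3.3.** *Let $\psi$ be any RPE. Two featured graphs that are indistinguishable by all $\psi$-RPE-GTs have a $\psi$-equitable coloring.*

The coloring is the output of a transformer with the most distinct output vectors. If (C3) failed, one more head would split a color class, and scaling that head down would prevent it from merging any. See Appendix A.1.

The ingredients have precedents. Equitable partitions are classical (Godsil & Royle, 2001) and are the stable states of WL refinement. Furuya et al. (2024, Lemma 1) read a softmax head as a Laplace-like transform, for transformers without RPEs. Stoll et al. (2025) exploit the independence of exponentials in an arithmetic form. Kajitsuka & Sato (2024) keep tokens apart by making the residual update small. What we add is the extremal choice of transformer, which makes simulating a refinement algorithm unnecessary.

**2-EGNs vs. row sums.** We regard an APE $\phi$ as the RPE $(u,v)\mapsto\phi(u)$.

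**Definition 3.4.** Let $\mathcal E(\psi)$ be the smallest class of RPEs that contains $\psi$ and $I$ and is closed under:

- *entrywise maps*, $M_1,\dots,M_r\mapsto F(M_1,\dots,M_r)$ for an arbitrary vector-valued function $F$;
- *transposes*, $M\mapsto M^T$;
- *row sums*, $M\mapsto RM$, where $(RM)(u,v)=\sum_wM(u,w)$.

**Lemma 3.5.** *Let $\psi$ be any RPE.*

1. *For every 2-EGN $g$, we have $\phi^g\in\mathcal E(\psi)$.*
2. *For every APE $\phi\in\mathcal E(\psi)$ and every finite set $\mathcal G$ of graphs, some 2-EGN $g$ has $\phi^g=\phi$ on $\mathcal G$.*

The class $\mathcal E(\psi)$ is a form of the two-index tensor language of Geerts & Reutter (2022). Part 1 is essentially the second-order case of their translation of equivariant networks into that language. Part 2 is interpolation on a finite set. Both are proved from the definitions in Appendix A.2.

### 3.2. Main Results: APE vs. RPE Transformers

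**Mapping APEs to RPEs.** An APE $\phi$ and a vector-valued function $f$ define the DeepSet RPE

$$\psi^f_G(u,v)=f(\phi_G(u))+f(\phi_G(v)).$$

Theorem 3.8 of Black et al. asserts that some $f$ preserves distinguishing power. In fact every injective $f$ does.

**Theorem 3.6.** *Let $\phi$ be an APE, and let $f$ be injective on the values of $\phi$; for example, $f=\mathrm{Id}$. Then $\phi$-APE-GTs and $\psi^f$-RPE-GTs distinguish the same pairs of featured graphs.*

**Mapping RPEs to APEs.** The next statement is Theorem 3.10 of Black et al., with each hypothesis placed where it is needed.

**Theorem 3.7.** *Let $\psi$ be an RPE.*

1. *Suppose $\psi$ is diagonally-aware and pseudo-symmetric. Featured graphs that are indistinguishable by all $\psi$-RPE-GTs are indistinguishable by $\phi^g$, for every 2-EGN $g$.*
2. *For every finite set $\mathcal G$ of unfeatured graphs, there is a single 2-EGN $g$ with the following property: any two members of $\mathcal G$ that are indistinguishable by all $\phi^g$-APE-GTs are indistinguishable by all $\psi$-RPE-GTs.*

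The two theorems are proved in Appendices A.3 and A.4.

**Restrictions and Implications.** Attention aggregates only along the rows of $\psi$, while a 2-EGN can also read its columns. For this reason pseudo-symmetry cannot be removed from part 1.

**Example 1.** There are a diagonally-aware RPE $\psi$ and two undirected, unfeatured graphs on four vertices that some $\phi^g$ distinguishes but no $\psi$-RPE-GT does.

Giving the transformer the columns restores the equivalence for every RPE.

**Corollary 3.8.** *Let $\psi$ be any RPE and let $\bar\psi=(I,\psi,\psi^T)$. Both conclusions of Theorem 3.7 hold for the APEs $\phi^g=g(\psi)$ when $\psi$-RPE-GTs are replaced by $\bar\psi$-RPE-GTs.*

Thus, on unfeatured graphs, the APEs that 2-EGNs extract from $\psi$ have exactly the distinguishing power of $\bar\psi$-RPE-GTs. The RPE $\bar\psi$ combines two augmentations introduced by Black et al. The example and the corollary are proved in Appendix A.5.

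## 4. Conclusion and Open Questions

The equivalence of absolute and relative encodings rests on two facts. An extremal transformer yields an equitable coloring, and both architectures are assembled from entrywise maps, transposes and row sums.

Our argument is qualitative: it does not bound the numerical precision needed to see that two outputs differ. It also uses the gate $f_1$ of Definition 2.2. It would be interesting to find an equally short argument that controls precision, or one for the ungated attention of Stoll et al. (2025).

## A. Details from Section 3

### A.1. An Extremal Transformer: Proof of Lemma 3.3

View the two outputs of a $\psi$-RPE-GT as one map $c:V_G\sqcup V_H\to\mathbb R^d$. Call the transformer *admissible* if $c$ is nowhere zero and satisfies (C2). The layer $X\mapsto X+b$ is admissible for a suitable $b$.

There are finitely many vertices, so we can choose an admissible transformer whose output $c$ takes the largest number of values. It does not distinguish the graphs, so (C1) holds. It remains to prove (C3).

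Let $c(u)=c(u')$, and fix $a\in\mathbb R^k$ and $t\in\mathbb R^d$. Since $c(u)\ne0$, some matrix $B$ has $c(u)B=t$. Append a one-head layer with $d_h=d$ and

$$W_Q=\sqrt d\,B,\quad W_K=W_O=\mathrm{Id},\quad W_V=\varepsilon\,\mathrm{Id},\quad f_1=\mathbf 1_{\{a\}},\quad f_2=0,\quad W_2=0,\quad b=0.$$

The new output is $c+\varepsilon s$, where $s$ does not depend on $\varepsilon$. For $w\in\{u,u'\}$,

$$
s(w)=\frac{\sum_{v\in V(w):\ \psi(w,v)=a}e^{\langle t,c(v)\rangle}\,c(v)}{\sum_{v\in V(w)}e^{\langle t,c(v)\rangle}}.
$$

For small $\varepsilon>0$, the map $c+\varepsilon s$ is nowhere zero and separates all vertices that $c$ separates. The longer transformer is therefore admissible, and maximality forces $s(u)=s(u')$.

By (C1) the two denominators are equal, so the numerators are equal too. Let $N_w(a,z)$ count the $v\in V(w)$ with $\psi(w,v)=a$ and $c(v)=z$. We have shown that

$$
\sum_z\big(N_u(a,z)-N_{u'}(a,z)\big)\,e^{\langle t,z\rangle}\,z=0\qquad\text{for all }t\in\mathbb R^d,
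$$

where $z$ ranges over the values of $c$. Distinct exponentials $t\mapsto e^{\langle t,z\rangle}$ are linearly independent functions, and every $z$ is nonzero. Hence $N_u(a,z)=N_{u'}(a,z)$ for all $a$ and $z$, which is (C3). ∎

### A.2. 2-EGNs and Row Sums: Proof of Lemma 3.5

**Part 1.** Let $n=|V|$. Store a tensor of order $1$ or $0$ as a tensor of order $2$ that ignores its last one or two arguments. Entrywise maps are unaffected. A layer (1) becomes a layer from order $2$ to order $2$, with $W$ divided by $n^{2-p}$. So it suffices to show that $M\in\mathcal E(\psi)$ implies $LM\in\mathcal E(\psi)$ for such a layer $L$, whose weights may depend on $n$.

Fix $(u,v)$. The weight of $M(x,y)$ in $(LM)(u,v)$ is constant on each of the following sets, which partition $V^2$:

- each single cell of $\{u,v\}^2$;
- the rest of each row, and the rest of each column, indexed by $u$ or $v$;
- the rest of the diagonal;
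- all remaining cells.

Therefore $(LM)(u,v)$ is a fixed function of $n$, $I(u,v)$, the entries of $M$ on $\{u,v\}^2$, its row and column sums at $u$ and $v$, its trace, and its total sum.

All these quantities lie in $\mathcal E(\psi)$. Indeed, $n$ is $R1$, and the entry $M(u,u)$ is $R(I\odot M)$. The row and column sums at $u$ are $RM$ and $R(M^T)$. Transposing exchanges the roles of $u$ and $v$. The total sum is $R((RM)^T)$, and the trace is the total sum of $I\odot M$. Hence $LM\in\mathcal E(\psi)$.

**Part 2.** We first recall why every map on a finite set of vectors $\{z_1,\dots,z_r\}$ can be written as

$$z\mapsto\sigma(zA+\beta)\,C. \tag{2}$$

Choose $w$ and reorder the points so that $\langle w,z_1\rangle<\dots<\langle w,z_r\rangle$. Take $\theta_i$ just below $\langle w,z_i\rangle$. The matrix $\big(\mathrm{ReLU}(\langle w,z_j\rangle-\theta_i)\big)_{j,i}$ is triangular with positive diagonal, so we can solve for $C$. For GELU, scale $w$ and the $\theta_i$ by a large $\lambda$. The matrix is again invertible, because $\sigma(\lambda x)/\lambda\to\mathrm{ReLU}(x)$.

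Now list the steps that build $\phi$ in Definition 3.4. Start from $\psi$ and append $I$ as a new channel, using the bias in (1). Let each step append its result as further channels, and finish by reading $\phi$ from the diagonal.

Copying, transposing and summing rows are layers of the form (1), with weights $\mathbf 1_{(x,y)=(u,v)}$, $\mathbf 1_{(x,y)=(v,u)}$ and $\mathbf 1_{x=u}$. So is reading the diagonal. After inserting identity maps, we have an alternating sequence of linear layers and entrywise maps that begins and ends with a linear layer.

On $\mathcal G$, each entrywise map receives only finitely many vectors, so we may replace it by a map (2). Keep the last such map as $m$ and the last linear layer as $h$. For the other maps, absorb $A$ and $\beta$ into the preceding layer and $C$ into the following one. The result is a 2-EGN that computes $\phi$ on $\mathcal G$. ∎

**Note:** Interpolation of arbitrary data on a finite set by a map (2) is possible for every continuous non-polynomial $\sigma$ (Pinkus, 1999, Theorem 5.1). Part 2 therefore holds for all such activations.

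### A.3. Mapping APEs to RPEs: Proof of Theorem 3.6

Suppose no $\phi$-APE-GT distinguishes the graphs. By Lemma 3.1, some bijection preserves $X$ and $\phi$, and hence $\psi^f$. By Fact 1, no $\psi^f$-RPE-GT distinguishes them.

Conversely, suppose no $\psi^f$-RPE-GT distinguishes them, and take $c$ from Lemma 3.3. By (C1), the graphs have the same number $n$ of vertices, and some bijection $\pi:V_G\to V_H$ preserves $c$. By (C2), $\pi$ preserves $X$.

Put $y=f\circ\phi$, and let $S_G$ and $S_H$ be the sums of $y$ over the two graphs. By (C3), rows $u$ and $\pi(u)$ of $\psi^f$ have the same sum:

$$n\,y(u)+S_G=n\,y(\pi(u))+S_H.$$

Summing over $u$ gives $2nS_G=2nS_H$, so $y(u)=y(\pi(u))$ for every $u$. Since $f$ is injective on the values of $\phi$, the bijection $\pi$ preserves $\phi$. Lemma 3.1 completes the proof. ∎

### A.4. Mapping RPEs to APEs: Proof of Theorem 3.7

**Part 1.** Take $c$ from Lemma 3.3. For $u,v$ in the same graph, put

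$$\tau(u,v)=\big(c(u),\ \psi(u,v),\ c(v)\big).$$

Black et al. (2024, Lemma A.1) use a triple of this kind to compare their two WL tests. We claim that $\tau(u,v)$ determines $M(u,v)$, across both graphs, for every $M\in\mathcal E(\psi)$.

The claim is clear for $\psi$, and it holds for $I$ by diagonal-awareness. Each of the three operations preserves it:

- For entrywise maps this is immediate.
- For transposes, pseudo-symmetry shows that $\tau(u,v)$ determines $\tau(v,u)$.
- For row sums, write $M=F\circ\tau$. Then $(RM)(u,v)=\sum_wF(c(u),\psi(u,w),c(w))$, which $c(u)$ determines by (C3).

By Lemma 3.5(1), the claim applies to $M(u,v)=\phi^g(u)$. The last item then shows that $c(u)$ determines the row sum $n\,\phi^g(u)$, where $n=|V_G|=|V_H|$. By (C1), some bijection $V_G\to V_H$ preserves $c$. It therefore preserves $\phi^g$, and it preserves $X$ by (C2).

**Part 2.** On unfeatured graphs, the output of a $\psi$-RPE-GT is an APE by Fact 1. We show by induction on the layers that it lies in $\mathcal E(\psi)$.

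The constant input lies in $\mathcal E(\psi)$. If the current features $(u,v)\mapsto X(u)$ do, then so does their transpose $(u,v)\mapsto X(v)$. For each head, the quantity

$$E(u,v)=\exp\Big(X(u)W_Q\,(X(v)W_K)^T/\sqrt{d_h}+f_2(\psi(u,v))\Big)$$

is an entrywise function of these two and $\psi$. The head computes a quotient of two row sums,

$$(AX)(u)=\frac{\sum_vf_1(\psi(u,v))\,E(u,v)\,X(v)}{\sum_vE(u,v)}.$$

The rest of the layer is entrywise, which completes the induction.

For each pair of graphs in $\mathcal G$, choose a $\psi$-RPE-GT that distinguishes the pair if one exists, and an arbitrary one otherwise. Concatenating the outputs of these finitely many transformers gives an APE $\phi\in\mathcal E(\psi)$. By Lemma 3.5(2), some 2-EGN $g$ has $\phi^g=\phi$ on $\mathcal G$.

If some $\psi$-RPE-GT distinguishes $G,H\in\mathcal G$, then a block of coordinates of $\phi^g$ distinguishes them. By Lemma 3.1, so does a $\phi^g$-APE-GT. ∎

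### A.5. Asymmetric RPEs: Proofs of Example 1 and Corollary 3.8

*Proof of Example 1.* Let $P(u,v)=1$ if $v$ is a neighbor of $u$ whose degree is largest among the neighbors of $u$, and let $P(u,v)=0$ otherwise. The RPE $\psi=(I,P)$ is diagonally-aware. Let $G$ consist of two disjoint edges, and let $H$ be the path on four vertices. Then

$$
P_G=\begin{pmatrix}0&1&0&0\\1&0&0&0\\0&0&0&1\\0&0&1&0\end{pmatrix},\qquad
P_H=\begin{pmatrix}0&1&0&0\\0&0&1&0\\0&1&0&0\\0&0&1&0\end{pmatrix}.
$$

In both graphs, every row of $\psi$ has the multiset of entries $\{\!\{(1,0),(0,1),(0,0),(0,0)\}\!\}$. So if all eight vertices share one feature vector before a layer, they share one after it. Hence no $\psi$-RPE-GT distinguishes $G$ from $H$.

The column sums of $P$ are $(1,1,1,1)$ in $G$ and $(0,2,2,0)$ in $H$. They are computed by an equivariant linear layer, so some $\phi^g$ distinguishes the graphs. ∎

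*Proof of Corollary 3.8.* The RPE $\bar\psi$ is diagonally-aware. It is also pseudo-symmetric, with $\iota$ exchanging its last two blocks. So Theorem 3.7 applies to it. Moreover, $\mathcal E(\bar\psi)=\mathcal E(\psi)$. By Lemma 3.5, on any finite set of graphs, 2-EGNs produce the same APEs from $\psi$ as from $\bar\psi$. ∎

### A.6. Transformers Without Biases

The transformer bias $b$ was used once, in Appendix A.1, to show that an admissible transformer exists. If no feature vector is zero, the identity is admissible and no bias is needed. This covers all unfeatured graphs.

More generally, let $\sigma$ be GELU or ReLU, and suppose that at least one feature vector $w$ is nonzero. The identity transformer does not distinguish the graphs, so they have the same multiset of features.

The function $\rho(x)=\sigma(x)+\sigma(-x)$ is nonnegative, and is positive for $x\neq0$. A bias-free feed-forward step computes

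$$z\mapsto z+\varepsilon\,\rho(\langle z,w\rangle)\,w.$$

For all small $\varepsilon>0$, this keeps distinct features distinct and gives them a nonzero mean $\mu$, which is the same in both graphs. A head with uniform attention can then add $\delta\mu$ to every feature. For all but finitely many $\delta$, the resulting two-layer transformer is admissible. All our results therefore hold in this case without biases.

If all features are zero, then every bias-free RPE-GT outputs zero. It cannot distinguish two graphs of equal order with different degree sequences, whereas the degree APE can. The degree is also a row sum of the adjacency matrix. So without a bias, this one input must be excluded from both Theorem 3.6 and Theorem 3.7(1), and likewise from the original statements.
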